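# Determiner Fuzzification Schemes with bounded cardinality spread: optimal convergence to Zadeh's model on finite base sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantifier fuzzification mechanism $\mathcal F^A$ converges to Zadeh's $\Sigma$-count model as the size $m$ of the base set grows. The convergence is slow, because the cardinalities over which $\mathcal F^A$ averages have a spread of order $\sqrt m$. We show that neither the *Determiner Fuzzification Scheme* (DFS) axioms nor the product connectives impose this spread. We construct a continuous DFS on finite base sets, with the connectives of $\mathcal F^A$, in which the cardinalities of all Boolean combinations of the arguments have exponential tails around their $\Sigma$-counts. The constants depend only on the arity. Its distance to Zadeh's model is $O(1/m)$ for Lipschitz quantitative quantifiers of every arity. For each bound on the arity, a variant has error $O(m^{-\alpha})$ for quantifiers of smoothness $\alpha\le2$, where the error of $\mathcal F^A$ can be of order $m^{-\alpha/2}$. We prove that these orders are optimal among all DFSs, and that the bound on the arity cannot be removed from the second result. The constructions are existence results, and we give no efficient algorithm for them.

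## I. Introduction

Many models are available for evaluating sentences with fuzzy quantifiers; see [1], [2] for comparisons. In Zadeh's model [3], a fuzzy number is applied to a $\Sigma$-count. Glöckner [4] instead asks for a mechanism that extends every quantifier from crisp to fuzzy arguments. He calls the mechanism a *Determiner Fuzzification Scheme* (DFS) if it satisfies six axioms.

The two approaches meet in the probabilistic model $\mathcal F^A$, a DFS on finite base sets that induces the product t-norm. Its relation to $\Sigma$-counts was noted in [5]. Díaz-Hermida, Matabuena and Vidal [6] proved that it converges to Zadeh's model for continuous quantitative quantifiers of any arity. They also found the convergence too slow for most applications. In their example, the error is still $0.089$ with 500 elements.

This paper determines how far that convergence can be improved within the DFS framework. There is a reason to expect no improvement. A DFS that satisfies the limit theorem of [6] must induce the product t-norm (Proposition 16). The product suggests independent elements, and independent elements give fluctuations of order $\sqrt m$.

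We show that the fluctuations can nevertheless be bounded independently of $m$, for all Boolean combinations of the arguments at once. On finite base sets we construct two kinds of continuous DFSs with the product connectives.

- The model $\mathcal F^R$ has error $O(1/m)$ for Lipschitz quantitative quantifiers of every arity. For crisp quantifiers such as *more than half*, its error decays exponentially with the distance from the $\Sigma$-count to the threshold.
- For each $n$, the model $\mathcal F^R_n$ has the same properties in arities up to $n$. In those arities it also has error $O(m^{-\alpha})$ for smoothness $\alpha\le2$, and it is exact for linear quantifiers.

We complement these constructions with matching lower bounds. In particular, no DFS can combine the uniform Lipschitz bound with error $o(1/m)$ for all linear quantifiers of all arities.

The main tool is a rounding theorem for networks in which truth values are both merged and split by product connectives. Its linear steps come from iterated and dependent rounding [7], [8] and from the Shapley–Folkman lemma [9]. One step uses the matching argument behind Gallai's theorem on disjoint paths [10], in the bidirected form of Nickel [11]. We obtain self-duality by averaging a lower and an upper evaluation, as Glöckner does for his model $\mathcal F_{owa}$ [4].

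Sections II and III recall the framework. Section IV defines the models, Section V verifies the axioms, and Section VI proves the convergence results. Section VII contains the lower bounds. The rounding theorem is proved in the Appendix.

## II. The fuzzy quantification framework

All base sets $E$ are finite and nonempty. We write $m=|E|$ and $\mathbf I=[0,1]$. For vectors, $|\cdot|$ is the maximum norm.

**Definition 1** ([4]). A *semi-fuzzy quantifier* is a map $Q:\mathcal P(E)^r\to\mathbf I$. A *quantifier fuzzification mechanism* (QFM) $\mathcal F$ turns each such $Q$ into a map $\mathcal F(Q):\widetilde{\mathcal P}(E)^r\to\mathbf I$ on tuples $X=(X_1,\dots,X_r)$ of fuzzy sets.

The model $\mathcal F^A$ is given by $\mathcal F^A(Q)(X)=\mathbb E\,Q(Y)$, where the events $e\in Y_i$ are independent and have probabilities $\mu_{X_i}(e)$.

**Definition 2.** The *count vector* $N(X)$ has the coordinates
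$$N_l(X)=\sum_{e\in E}\ \prod_{i:\,l_i=1}\mu_{X_i}(e)\prod_{i:\,l_i=0}\bigl(1-\mu_{X_i}(e)\bigr),\qquad l\in\{0,1\}^r .$$
A function $q$ from the probability simplex in $\mathbb R^{2^r}$ to $\mathbf I$ is a *support function* of the quantitative quantifier $Q(Y)=q(N(Y)/m)$. The *Zadeh value* is $q(N(X)/m)$, and the *error* of $\mathcal F$ is
$$|\mathcal F(Q)(X)-q(N(X)/m)|.$$
For $0<\alpha\le2$, we call $q$ *$(\alpha,L)$-smooth* if for every $t$ there is a linear map $A_t$, required to be zero when $\alpha\le1$, such that
$$|q(s)-q(t)-A_t(s-t)|\le L|s-t|^\alpha\quad\text{for all }s.$$

For crisp $Y$, the vector $N(Y)$ lists the cardinalities of the cells of the Venn diagram. For unary and binary proportional quantifiers, the Zadeh value is Zadeh's model with the product intersection.

We say that $\mathcal F$ has the *limit property* if, for every Lipschitz $q$ of every arity, the error tends to zero uniformly in $X$ as $m\to\infty$. The variance argument of [6] shows that $\mathcal F^A$ has this property. Its rate is limited by the central limit theorem. For $Q(Y)=\bigl||Y|/m-\frac12\bigr|^\alpha$ and $\mu_X\equiv\frac12$, the error of $\mathcal F^A$ has order $m^{-\alpha/2}$, as is classical for Bernstein polynomials.

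## III. The DFS axiomatic framework

A QFM induces fuzzy connectives when it is applied to the Boolean ones, regarded as quantifiers. For a map $f:E'\to E$ with image map $\hat f$, it also induces an extension $\hat{\mathcal F}(f)$. The grade of $e$ in $\hat{\mathcal F}(f)(X)$ is the value at $X$ of the fuzzified quantifier "$e\in\hat f(Y)$".

**Definition 3** ([4]). A QFM is a *DFS* if the following hold, with all fuzzy operations being the induced ones.

| Axiom | Requirement |
|---|---|
| Z-1 | $\mathcal F(Q)$ agrees with $Q$ on crisp arguments, for arity at most 1. |
| Z-2 | The quantifier "$e\in Y$" is sent to $X\mapsto\mu_X(e)$. |
| Z-3 | $\mathcal F$ commutes with negating both the value and the last argument. |
| Z-4 | $\mathcal F$ commutes with replacing the last argument by a union of two arguments. |
| Z-5 | If $Q$ is nonincreasing in its last argument, so is $\mathcal F(Q)$. |
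| Z-6 | $\mathcal F(Q\circ\times_i\hat f_i)=\mathcal F(Q)\circ\times_i\hat{\mathcal F}(f_i)$ for all $f_i:E'\to E$. |

As for $\mathcal F^A$, we impose the axioms on finite base sets. Section VII uses two known consequences:

- The induced conjunction and disjunction are a t-norm and a t-conorm [4, Section 4.3].
- A DFS commutes with permutations, complements, unions and intersections of arguments [4, Theorems 4.16 and 4.19, Sections 3.9 and 4.9]; see also [6, Appendix].

## IV. The QFMs $\mathcal F^R$ and $\mathcal F^R_n$

The axioms are equations, so they can be read in both directions. Two grades may be merged by a connective, and one grade may be split into two. Circuits record sequences of such steps.

### A. Circuits

**Definition 4.** A *circuit* is a finite acyclic network of wires and gates. Each wire leaves at most one gate and enters at most one gate. A wire that leaves no gate is a *source*, and one that enters no gate is a *sink*. There are three kinds of gates.

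- A *merge* has two incoming *branches* $a,b$ and an outgoing *trunk* $c$.
- A *split* has an incoming trunk $c$ and two outgoing branches $a,b$.
- A *link* has one incoming and one outgoing wire.

A *state* $x$ gives each wire a value in $\mathbf I$, subject to one equation per gate. Each merge or split is labelled AND, imposing $x_c=x_ax_b$, or OR, imposing $x_c=x_a+x_b-x_ax_b$. Each link either copies its value or negates it by $t\mapsto1-t$. A state is *crisp* if all its values are 0 or 1.

Reversing all wires gives another circuit with the same states.

**Definition 5.** A *statistic of order $K\ge1$* on the sources is a function
$$S(x)=\sum_e\varphi_e(x_{B_e}).$$
Here the *blocks* $B_e$ are disjoint sets of at most $K$ sources, and each $\varphi_e:\mathbf I^{B_e}\to\mathbf I^K$ is multilinear, that is, affine in each variable. Statistics on the sinks are defined in the same way.

In arity $r$, the count vector is a statistic of order $2^r$, with one block per element. Padding with zeros raises the order of a statistic.

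For a random vector $\xi$, let
$$\|\xi\|_\psi=\inf\{c>0:\mathbb E\,e^{|\xi|/c}\le2\}.$$
This is a norm, and $|\xi|\le c$ implies $\|\xi\|_\psi\le2c$. A bound on it that holds conditionally, or for each member of a mixture, also holds unconditionally.

**Theorem 6 (Rounding).** There are constants $C_K>0$ with the following property. Let $x$ be a state of any circuit. Let $S$ be a statistic of order $K$ on its sources and $S'$ one of order $K'$ on its sinks. Let $\sigma$ be a source and $\tau$ a sink, both outside the blocks. Then there is a random crisp state $y$ with
$$\mathbb E y_\sigma=x_\sigma,\qquad \mathbb E y_\tau=x_\tau,\qquad \|S(y)-S(x)\|_\psi\le C_K,\qquad \|S'(y)-S'(x)\|_\psi\le C_{K'}.$$
If $K=K'$, we can also require $\mathbb E S(y)=S(x)$ and $\mathbb E S'(y)=S'(x)$.

The proof is in the Appendix. The bounds do not depend on the circuit, and each depends only on the order of its own statistic. We fix such constants $C_K$ from now on.

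### B. Definition of the models

With $V=\{1,\dots,r\}\times E$, we regard $Q$ as a function on $\{0,1\}^V$ and $X$ as a point $x\in\mathbf I^V$.

**Definition 7.** A *presentation* of $x\in\mathbf I^V$ consists of:

- a circuit with a state $\bar x$, and distinct sinks $o_v$ with $\bar x_{o_v}=x_v$ for $v\in V$, called *outputs*;
- a statistic $S$ on the sources, of a specified order $K$;
- a set of *pins*, each being a source outside the blocks or a sink other than the outputs, with a prescribed value $b_w\in\{0,1\}$.

Its *cost* is $\sum_{\text{pins }w}|\bar x_w-b_w|$. The *payoff* of $Q$ at a crisp state $y$ is $Q((y_{o_v})_v)$ if all pins have their prescribed values, and 1 otherwise. A random crisp state $y$ is *admissible* if $\|S(y)-S(\bar x)\|_\psi\le C_K$.

**Definition 8.** Put
$$G(Q,x)=\sup_{\text{presentations of }x}\Bigl(\ \inf_{y\text{ admissible}}\mathbb E[\text{payoff of }Q\text{ at }y]-\text{cost}\Bigr),$$
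$$\mathcal F^R(Q)(x)=\tfrac12\bigl(G(Q,x)+1-G(1-Q,x)\bigr).$$
For $n\ge1$, the model $\mathcal F^R_n$ is defined by the same formulas with two changes. Only statistics of order $2^n$ are allowed, and admissibility also requires $\mathbb ES(y)=S(\bar x)$.

A presentation without gates, whose only wires are the outputs, will be called *bare*.

## V. Analysis of the behavior of the models

In this section $\mathcal F$ denotes either model. A *substitution* is a map $\pi:\{0,1\}^{V'}\to\{0,1\}^V$ whose coordinates are constants or formulas in $\wedge,\vee,\neg$, with each variable occurring at most once in the whole map. We write $\tilde\pi$ for its evaluation with the product, the probabilistic sum and $1-t$.

**Lemma 9.**

1. $G$ is nondecreasing in $Q$, and $|G(Q,x)-G(Q',x)|\le\max|Q-Q'|$.
2. $G(Q,x)\ge0$ and $G(Q,x)+G(1-Q,x)\le1$.
3. $G(Q\circ\pi,x')=G(Q,\tilde\pi(x'))$ for every substitution $\pi$.
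4. $|G(Q,x)-G(Q,x')|\le2\sum_v|x_v-x'_v|$.

**Proof.** (1) The payoff has both properties.

(2) A bare presentation without pins gives $G\ge0$. Now take two presentations of $x$, with costs $c_1$ and $c_2$. Reverse the second, and join corresponding outputs by copying links. The resulting circuit has one statistic on its sources and one on its sinks.

In front of its pinned sources, attach a tree of AND splits and links. Arrange it so that its new source $\sigma$ is 1 in a crisp state exactly when all those pins hold. If there are no such pins, let $\sigma$ be a new isolated wire of value 1. Treat the pinned sinks in the same way, using merges, to get a new sink $\tau$. Then
$$(1-\bar x_\sigma)+(1-\bar x_\tau)\le c_1+c_2 .$$

Theorem 6 gives a random crisp state that is admissible for both presentations. In it, some pin fails with probability at most $c_1+c_2$. The payoff of $Q$ in the first presentation and that of $1-Q$ in the second add up to 1 when all pins hold, and to at most 2 otherwise. Their expected sum is therefore at most $1+c_1+c_2$.

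(3) The formulas of $\pi$ form a circuit of merges and links, with a state determined by $x'$. Pin its constants at their values, which costs nothing.

Appending this circuit to a presentation of $x'$ gives a presentation of $\tilde\pi(x')$. Appending its reverse to a presentation of $\tilde\pi(x')$ gives a presentation of $x'$. In both cases, an admissible state of the longer circuit restricts to an admissible state of the shorter one. The payoff is unchanged if the new pins hold, and is 1 otherwise. This proves both inequalities.

(4) Suppose one output is to be raised from $s$ to $t$.

- If $s\le\frac12$, feed it into an OR merge with a new source of value $(t-s)/(1-s)$, pinned to 0.
- If $s>\frac12$, feed it into an AND split with branch values $t$ and $s/t$, and pin the second branch to 1.

The extra cost is at most $2(t-s)$. When the new pin holds, the new output equals the old one, so the argument of (3) applies. To lower an output, negate it before and after. ∎

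**Theorem 10.** $\mathcal F^R$ and $\mathcal F^R_n$ are DFSs on finite base sets. They induce the product, the probabilistic sum and the negation $1-t$. They are continuous in the quantifier and in the arguments:
$$|\mathcal F(Q)(X)-\mathcal F(Q')(X')|\le\max|Q-Q'|+2\sum_{i,e}|\mu_{X_i}(e)-\mu_{X'_i}(e)|.$$

**Proof.** By Lemma 9(2),
$$0\le G(Q,x)\le\mathcal F(Q)(x)\le1-G(1-Q,x)\le1.\tag{1}$$
The model inherits parts (1), (3) and (4) of Lemma 9. By definition, $\mathcal F(1-Q)=1-\mathcal F(Q)$.

For crisp $x$, pin every source of a bare presentation at its value. This gives $G(Q,x)\ge Q(x)$ and $G(1-Q,x)\ge1-Q(x)$, so (1) yields Z-1.

For $Q(y)=y_v$, pinning the source $v$ to 1 gives $G(Q,x)\ge x_v$. Pinning it to 0 gives $G(1-Q,x)\ge1-x_v$. This yields Z-2.

By Z-2 and invariance under substitutions, the induced connectives are the stated ones. For the same reason, $\hat{\mathcal F}(f)$ takes the probabilistic sum over each fibre of $f$. Complementing an argument, uniting two arguments and applying $\times_i\hat f_i$ are all substitutions. Together with self-duality, this gives Z-3, Z-4 and Z-6.

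For Z-5, let $X_r\subseteq X'_r$ and write $X'_r=X_r\,\tilde\cup\,X''$. If $Q$ is nonincreasing in its last argument, then $Q(\dots,Y_r\cup Y'')\le Q(\dots,Y_r)$. Regard both sides as quantifiers of arity $r+1$. Monotonicity in $Q$ and invariance under substitutions give $\mathcal F(Q)(\dots,X'_r)\le\mathcal F(Q)(\dots,X_r)$. ∎

## VI. Limit case approximation of the models

Like $\mathcal F^A$, the new models return an average of $Q$ over crisp representatives of $X$. The counts of these representatives now have bounded spread.

**Theorem 11.** Let $Q$ be any semi-fuzzy quantifier of arity $r\ge1$ on a finite base set, and let $X$ be any tuple of fuzzy arguments.

1. With $C=C_{2^r}$, there is a random crisp tuple $Y$ such that
$$\mathcal F^R(Q)(X)=\mathbb E\,Q(Y)\qquad\text{and}\qquad\mathbb E\,e^{|N(Y)-N(X)|/C}\le2 .$$
2. If $r\le n$, the same holds for $\mathcal F^R_n$ with $C=C_{2^n}$, and in addition $\mathbb EN(Y)=N(X)$.

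The law of $Y$ may depend on $Q$ as well as on $X$.

**Proof.** Take the bare presentation with statistic $N$ and no pins. By (1), the value of the model lies between the infimum and the supremum of $\mathbb EQ(Y)$ over the admissible laws. These laws form a compact convex set, so one of them attains the value. ∎

**Proposition 12.** The following bounds hold for $\mathcal F=\mathcal F^R$ in every arity, and for $\mathcal F=\mathcal F^R_n$ in arities up to $n$. The constant $C$ is that of Theorem 11.

1. If $q$ is $(\alpha,L)$-smooth, the error is at most $2L(C/m)^\alpha$. Here $\alpha\le1$ for $\mathcal F^R$, and $\alpha\le2$ for $\mathcal F^R_n$.
2. Let $Q(Y_1,Y_2)=f(|Y_1\cap Y_2|/|Y_1|)$ for $Y_1\neq\varnothing$, where $f$ is $L$-Lipschitz. If $\beta=\sum_e\mu_{X_1}(e)>0$, then
$$\Bigl|\mathcal F(Q)(X_1,X_2)-f\Bigl(\tfrac1\beta\sum_e\mu_{X_1}(e)\mu_{X_2}(e)\Bigr)\Bigr|\le\frac{C\max(L,2)}{\beta}.$$
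3. If $Q(Y)=z$ whenever $|N(Y)-N(X)|<d$, where $z\in\mathbf I$, then $|\mathcal F(Q)(X)-z|\le2e^{-d/C}$.

**Proof.** Let $\Delta=N(Y)-N(X)$, with $Y$ as in Theorem 11. The exponential moment gives $\mathbb E|\Delta|\le C$ and $\mathbb E|\Delta|^2\le2C^2$. Hence $\mathbb E|\Delta|^\alpha\le2C^\alpha$.

(1) Take expectations in the smoothness inequality at $t=N(X)/m$. The linear term is absent if $\alpha\le1$, and it has mean zero for $\mathcal F^R_n$.

(2) If $Y_1\ne\varnothing$, let $\rho=|Y_1\cap Y_2|/|Y_1|$. Then
$$\rho-N_{11}(X)/\beta=\bigl((1-\rho)\Delta_{11}-\rho\Delta_{10}\bigr)/\beta,$$
which has absolute value at most $|\Delta|/\beta$. If $Y_1=\varnothing$, then $1\le2|\Delta|/\beta$. In both cases $Q(Y)$ is within $\max(L,2)|\Delta|/\beta$ of the stated value.

(3) By Markov's inequality, $\Pr(|\Delta|\ge d)\le2e^{-d/C}$. ∎

Taking $\alpha=2$ and $L=0$ shows that $\mathcal F^R_n$ is exact for linear support functions in arities up to $n$. In particular, it shares with $\mathcal F^A$ the averaging property for the identity quantifier.

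**Example 13.** The example of [6] has $\mu_X\equiv\frac12$ and a support function that rises linearly from 0 at $0.5$ to 1 at $0.6$. The error of $\mathcal F^A$ is asymptotic to $5/\sqrt{2\pi m}$, while that of $\mathcal F^R$ is $O(1/m)$.

Now take the crisp quantifier *more than half* and $\mu_X\equiv\frac12+m^{-3/4}$. The $\Sigma$-count exceeds the threshold by $m^{1/4}$ elements. The value of $\mathcal F^A$ tends to $\frac12$, while that of $\mathcal F^R$ is at least $1-2e^{-m^{1/4}/C}$.

## VII. Quality of the convergence: lower bounds for every DFS

In this section $\mathcal F$ is an arbitrary DFS. By Z-1 and Z-5, it sends the unary quantifier $Q\equiv0$ to 0.

**Proposition 14.** For every $m$ and $0<\alpha\le2$, there is a unary $(\alpha,2\pi^2)$-smooth support function for which $\mathcal F$ has error $m^{-\alpha}$.

**Proof.** As a function of $t=|Y|/m$, let $q(t)=m^{-\alpha}\sin^2(\pi mt)$. Smoothness follows from
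$$|q(s)-q(t)|\le m^{-\alpha}\min(1,\pi m|s-t|),\qquad |q'(s)-q'(t)|\le2\pi m^{1-\alpha}\min(1,\pi m|s-t|).$$
The quantifier is identically zero. At a fuzzy set of $\Sigma$-count $\frac12$, the Zadeh value is $m^{-\alpha}$. ∎

Thus the orders in Proposition 12(1) are optimal. The next result explains why two models are needed.

We use the maps $f_e:\{*\}\to E$ with $f_e(*)=e$. By Z-2 and $\mathcal F(0)=0$, the induced extension of $f_e$ sends $\{a/*\}$ to $\{a/e\}$. Since 0 is neutral for a t-conorm, every fuzzy set is the induced union of such singletons.

**Theorem 15.** Suppose that $\mathcal F$ has error at most $CL/m$ for all $m$, all $L$ and all unary $L$-Lipschitz support functions. Then there are an arity $r$, a linear support function of that arity, and $c>0$ such that the worst-case error is at least $c/m$ for every $m\ge r$.

**Proof.** Let $\phi(k)=\max(k-r/2,0)/r$, and consider the quantifiers
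$$Q(Y)=\frac{\phi(|Y|)}m,\qquad R(Y_1,\dots,Y_r)=\frac1m\sum_{e\in E}\phi\bigl(|\{i:e\in Y_i\}|\bigr).$$
The quantifier $R$ has a linear support function that does not depend on $m$. The quantifier $Q$ has the $(1/r)$-Lipschitz support function $\max(t-\frac r{2m},0)/r$.

Let $P(y_1,\dots,y_r)=\phi(y_1+\dots+y_r)/m$ be an $r$-ary quantifier on $\{*\}$. It can be written in two ways:
$$P(y)=R\bigl(\hat f_{e_1}(y_1),\dots,\hat f_{e_1}(y_r)\bigr)=Q\bigl(\hat f_{e_1}(y_1)\cup\dots\cup\hat f_{e_r}(y_r)\bigr).$$
Put $X_i=\{0.5/e_1\}$ for all $i$, and $X=\{0.5/e_1,\dots,0.5/e_r\}$. The Zadeh value of $Q$ at $X$ is 0. By Z-4, Z-6 and the hypothesis,
$$\mathcal F(R)(X_1,\dots,X_r)=\mathcal F(P)(\tfrac12,\dots,\tfrac12)=\mathcal F(Q)(X)\le\frac C{rm}.$$

The Zadeh value of $R$ is $\mathbb E\phi(B)/m$, where $B$ is binomial with parameters $(r,\frac12)$. Since $\mathbb E\phi(B)\sim(8\pi r)^{-1/2}$, the constant $c=\mathbb E\phi(B)-C/r$ is positive for large $r$. ∎

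So no DFS has the properties of $\mathcal F^R_n$ in all arities at once.

The last result concerns the *probabilistic interpretation of quantifiers* [5], [6]. This is the property that $\sum_iQ_i=1$ implies $\sum_i\mathcal F(Q_i)=1$.

**Proposition 16.** Let $\mathcal F$ have the limit property.

1. It induces the product and the negation $1-t$.
2. In the situation of Proposition 12(3), its distance from $z$ can equal $4^{-d}$ for arbitrarily large $d$. Hence the decay cannot be faster than exponential.
3. If it has the probabilistic interpretation of quantifiers, then $\mathcal F=\mathcal F^A$.

**Proof.** (1) Let $Q(Y)=|Y|/m$, and take constant fuzzy sets with grades $a$ and $b$. Since $\mathcal F$ commutes with intersections, $\mathcal F(Q\cap)(a,b)=\mathcal F(Q)(a\,\tilde\wedge\,b)$. The two sides tend to $ab$ and $a\,\tilde\wedge\,b$. The same argument with complements gives $\tilde\neg a=1-a$.

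(2) Write each argument as a union of singletons. By Z-4, Z-6 and permutations of arguments, $\mathcal F(Q)(X)$ equals the value of the corresponding $rm$-ary quantifier on $\{*\}$ at the grades $\mu_{X_i}(e)$.

On $\{*\}$, the indicator $1_Y$ of a crisp tuple is the membership quantifier applied to an intersection of arguments and complements. By (1) and Z-2, it follows that $\mathcal F(1_Y)=\mathcal F^A(1_Y)$. For $Y=E$ and $\mu_X\equiv\frac12$, this value is $2^{-m}$, and we may take $z=0$ and $d=m/2$.

(3) Comparing the partitions $(Q,Q',1-Q-Q')$ and $(Q+Q',1-Q-Q')$ shows that $\mathcal F$ is additive. The map $t\mapsto\mathcal F(tQ)(X)$ is then additive and nonnegative, hence linear. Therefore $\mathcal F(Q)=\sum_YQ(Y)\mathcal F(1_Y)=\mathcal F^A(Q)$. ∎

## VIII. Conclusions

On finite base sets, the slow convergence of $\mathcal F^A$ is not a consequence of the DFS axioms, of continuity or of the product connectives. Among DFSs with the limit property, it is the price of the probabilistic interpretation of quantifiers.

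Without that property, one DFS reaches the optimal order $1/m$ for Lipschitz quantifiers in all arities. For bounded arity, the optimal order $m^{-\alpha}$ is reached for all $\alpha\le2$. Our constants are large and the definition ranges over all circuits. Whether an efficiently computable DFS has the same behavior remains open.

## Appendix: Proof of the rounding theorem

We first summarize the argument. While there are many disjoint paths between source blocks and sink blocks, we can round along them without changing either statistic. When this stops, a bounded number of wires separate the two sides.

It remains to round a single wire at bounded cost. To do so, we push its value as high as possible with the statistic fixed. A second-order computation then shows that, apart from a bounded set of wires, the circuit below it behaves like a conjunction. A conjunction can be rounded with exponential tails.

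### A. Conventions and elementary moves

All random states take finitely many values. The *descendants* of a wire are the wires reachable from it, including itself. The gates they enter are *below* it. To *cut* a wire is to replace it by an *upper copy*, which is a sink, and a *lower copy*, which is a source.

*Extension.* Any values on the sources extend to a state, and crisp values extend to a crisp state. The set of all extensions is connected. This follows gate by gate: the branch pairs of a split with a given trunk value form a nonempty connected set, and a compact space that maps onto a connected space with connected fibres is connected.

*Reduction.* A wire is *live* if its value lies in $(0,1)$. To *reduce* is to freeze all other wires permanently and delete them. An AND gate with a branch equal to 1 becomes a copying link. One with a branch equal to 0 disappears and leaves its other branch unconstrained. OR gates behave dually.

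The result is a circuit whose states are exactly the original states that keep the frozen values. Statistics restrict to statistics, and new sources and sinks belong to no block. We reduce after every move unless a circuit is declared fixed.

*Path moves.* In a reduced circuit, take a directed path from a source to a sink and hold all other wires fixed. The values on the path are nonconstant affine functions of one parameter. They describe a segment of states with the current state in its interior, and at either end some wire becomes crisp.

Wire-disjoint paths share no gate, so their parameters can be varied independently. A *fair move* along a segment goes to a random endpoint, chosen so that the mean is the current state.

**Lemma 17.** Let $\xi_e$ be finitely many random elements, each with finitely many values, and let the maps $\varphi_e$ take values in $\mathbf I^K$. The $\xi_e$ can be recoupled, keeping their individual laws, so that $\sum_e\varphi_e(\xi_e)$ is always within $K$ of its mean.

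**Proof.** The families of laws $(p_e)$ with the given total mean form a polytope. It is defined by nonnegativity, one equation for each $e$, and $K$ further equations. At a vertex, all but at most $K$ of the $p_e$ are therefore point masses. Write the given family as a mixture of vertices, choose a vertex accordingly, and sample from it. ∎

**Lemma 18.** Let $h$ be a source with $0\le l<x_h<u\le1$. There is a random state $x'$ with $x'_h\in\{l,u\}$ that differs from $x$ only on descendants of $h$. Every wire value and every multilinear function of the sinks keeps its mean. If there is no negating link below $h$, then $\operatorname{Cov}(x'_h,x'_w)\ge0$ for all $w$.

**Proof.** Make fair moves along paths from $h$, shortening each segment to keep $x_h\in[l,u]$. Each move either finishes the process or makes a wire crisp, and it changes at most one sink. Without negations, all wires on a path move in the same direction. The covariance is the sum of the expected products of the increments, so it is nonnegative. ∎

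**Definition 19.** Let $S$ be a statistic on the sinks of a reduced circuit with state $x$. A source $h$ can be *driven with constant $D$* if the following holds. For every finitely supported law $\nu$ on $\mathbf I$ with mean $x_h$, there is a random state $x'$, differing from $x$ only on descendants of $h$, with
$$x'_h\sim\nu,\qquad\mathbb ES(x')=S(x),\qquad\|S(x')-S(x)\|_\psi\le D.$$

Every such $\nu$ is a mixture of laws with the same mean and at most two atoms. It therefore suffices to treat two atoms $l<x_h<u$.

### B. Circuits without forks

A *fork* is an OR split together with two wire-disjoint directed paths that start with its two branches and end in different blocks.

**Lemma 20.** Let $S$ have order $K$. If there is no negating link and no fork below $h$, then $h$ can be driven with constant $2K+4$.

**Proof.** The circuit is fixed throughout this proof, and we consider only gates below $h$. Gates from which no block can be reached may be discarded and filled in at the end by extension.

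Call a remaining gate *private* if it reaches exactly one block, and *shared* otherwise. A *port* is a descendant of $h$ that enters a private gate or lies in a block, and that does not leave a private gate. Cutting the ports separates the circuit into a shared part and one private part for each block.

*The shared part.* A *bet* on a wire $w$ is a triple $(l,u,p)$ with $0\le l\le u\le1$, $0<p<1$ and $x_w=(1-p)l+pu$. It is won with probability $p$ and then gives $w$ the value $u$. Otherwise it gives $w$ the value $l$. A *trial* is a bet on a port, or a biased coin toss that changes nothing.

**Claim.** Take any state of the shared part and a bet $(l,u,p)$ on a descendant $w$ of $h$, cut so that it is a source. There is a finite list of trials, played in order until one is lost, with these properties:

- All trials are won with probability $p$.
- For each outcome, the resulting port values belong to a state in which only descendants of $w$ have changed.
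- In that state, $w$ has value $u$ if all trials were won, and $l$ otherwise.

We use induction on the number of descendants of $w$. If $l=u$, or if $w$ is a sink outside the blocks, a coin toss suffices. If $w$ is a port, use the bet itself. If $w$ enters a merge or a link, the outgoing value is a nondecreasing affine function of $x_w$, so the bet passes to the outgoing wire.

Suppose $w$ enters an AND split with branches $a,b$. If $u\le x_b$, use the bet $(l/x_b,u/x_b,p)$ on $a$. The case $u\le x_a$ is symmetric. Otherwise $l<x_w<x_b<u$, and we put
$$p_1=\frac{x_w-l}{x_b-l},\qquad p_2=\frac{x_b-l}{u-l}.$$
Play the list for the bet $(l/x_b,1,p_1)$ on $a$. If it is won, play the list for the bet $(l,u,p_2)$ on $b$. Neither branch is a descendant of the other, and $p_1p_2=p$.

Suppose finally that $w$ enters an OR split. This gate reaches at least two blocks and is not part of a fork. By Menger's theorem, some wire $z$ after the split lies on every path from $w$ to a block.

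Let $A$ consist of the gates reachable from $w$ without using $z$. Each of them reaches a block, necessarily through $z$, so none is below $z$. Thus $A$ is a circuit whose sinks are $z$ and sinks outside the blocks. It can be modified independently of the gates below $z$.

Apply Lemma 18 to $w$ in $A$. Let $z_-$ and $z_+$ be the conditional means of $x'_z$ given $x'_w=l$ and $x'_w=u$. The covariance statement gives $z_-\le z_+$, so $(z_-,z_+,p)$ is a bet on $z$. Since the extensions of given source values form a connected set, the pairs $(l,z_-)$ and $(u,z_+)$ are attained by actual states of $A$. The induction hypothesis for $z$ completes the proof of the Claim.

*The private parts.* Apply the Claim to $h$, and let $p_i$ be the probability of winning trial $i$. Carry out each nontrivial bet on a port by Lemma 18 in the corresponding private part. The result is a random state with the required law at $h$ and the required mean of $S$.

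The outcome of trial $i$ is independent of the current states of the private parts, and the trial affects at most one block. The conditional means of $S$ after a win and after a loss therefore differ by at most 1. Hence a win shifts the conditional mean by at most $1-p_i$, and a loss shifts it by at most 1.

Let $\omega$ be the outcome of the list, and let $T$ be the sum of $1-p_i$ over the trials won. Then
$$\bigl|\mathbb E[S\mid\omega]-S(x)\bigr|\le1+T.$$
Since $p_i\le e^{-(1-p_i)}$, we have $\Pr(T\ge t)\le e^{-t}$, and so $\|T\|_\psi\le2$.

Given $\omega$, all port values are fixed. We may therefore recouple the states of the private parts by Lemma 17. This keeps the mean of $S$ and gives $|S(x')-S(x)|\le K+1+T$. ∎

### C. Driving an arbitrary source

**Lemma 21.** For a statistic of order $K$, every source of a reduced circuit can be driven with constant $D_K=(3K^2+1)(2K+4)$.

**Proof.** The map $t\mapsto l+(u-l)t$ is realized by an AND merge followed by an OR merge, each with a fixed second input. Placing these in front of $h$ reduces the problem to the atoms 0 and 1.

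It is also enough to obtain $\mathbb Ex'_h\ge x_h$ instead of equality. Indeed, a negating link in front of $h$ then gives the opposite inequality, and a mixture of the two random states gives equality.

*Step 1: an extremal state is monotone.* Consider the states that agree with $x$ outside the descendants of $h$ and have the same value of $S$. By compactness, one of them maximizes $x_h$. Pass to that state. If $x_h=1$, we are done. Otherwise reduce, and let $W$ be the set of descendants of $h$.

At each merge below $h$, choose an incoming wire in $W$ as its *parent*. If the other incoming wire is also in $W$, call it a *chord*. Keep all wires outside $W$ fixed.

The sinks and chords in $W$ can be perturbed independently. Solving the gate equations backwards determines all other wires of $W$ as smooth functions of them. This is possible because all partial derivatives $\partial x_c/\partial x_a$ are nonzero at live values.

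Define nonzero numbers $\lambda_w$ for $w\in W$ as follows. Put $\lambda_h=1$, and require
$$\lambda_a=\lambda_c\,\partial x_c/\partial x_a\tag{2}$$
for both branches of each split and for the parent of each merge. A copying link preserves $\lambda$, and a negating link changes its sign. For a chord $b$, let $\delta_b=\lambda_b-\lambda_c\,\partial x_c/\partial x_b$.

For a perturbed state $x+\eta$, each merge or split satisfies
$$\eta_c=\frac{\partial x_c}{\partial x_a}\eta_a+\frac{\partial x_c}{\partial x_b}\eta_b+\kappa\,\eta_a\eta_b,$$
where $\kappa=1$ for AND and $\kappa=-1$ for OR. Multiplying by $\lambda_c$ and telescoping over the gates gives
$$\eta_h=\sum_{\text{sinks }w}\lambda_w\eta_w+\sum_{\text{chords }b}\delta_b\eta_b+\sum_{\text{splits}}\kappa\lambda_c\eta_a\eta_b-\sum_{\text{merges}}\kappa\lambda_c\eta_a\eta_b.\tag{3}$$
Perturbing a single chord leaves $S$ unchanged, so maximality forces $\delta_b=0$. Thus (2) holds for every branch in $W$.

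Now rewrite the part below $h$, using $1-x_w$ in place of $x_w$ whenever $\lambda_w<0$. By (2), each trunk becomes increasing in its branches in $W$. After complementing fixed inputs where necessary, each gate is an AND gate, an OR gate or a copying link. In this notation all $\lambda_w$ are positive, and (3) holds without the chord terms.

*Step 2: there are few disjoint zigzags.* A *zigzag* is a route along distinct wires of $W$, each traversed in either direction, from a sink in one block to a sink in another block. It may cross a gate in three ways:

- through a link;
- between the trunk and a branch;
- between the two branches of an OR split or of an AND merge.

A crossing of the last kind is a *turn*. Every zigzag has a turn, since it starts backwards and ends forwards. Every fork below $h$ is a zigzag. Zigzags are *disjoint* if they share no wire and no block. A disjoint family crosses each gate at most once, because a gate has at most three wires.

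Suppose there are $K+1$ disjoint zigzags. The $i$th carries a vector $v^i$ that is nonzero exactly on its wires and satisfies the linearized gate equations. At a turn $v^i_av^i_b<0$, and at every other merge or split $v^i_av^i_b=0$.

The end sinks lie in different blocks. Hence $S(x+\sum_it_iv^i)-S(x)$ is linear in $t\in\mathbb R^{K+1}$. Choose $t\ne0$ in its kernel and put $v=\sum_it_iv^i$. The linear part of (3) gives $\sum_{\text{sinks}}\lambda_wv_w=v_h=0$.

Perturb the sinks and chords by exactly $\varepsilon v$, and solve backwards. Then $S$ is unchanged and $\eta=\varepsilon v+O(\varepsilon^2)$. By (3),
$$\eta_h=\varepsilon^2\sum_{\text{turns}}\lambda_c|v_av_b|+O(\varepsilon^3),$$
which is positive for small $\varepsilon\neq0$. This contradicts maximality.

*Step 3: a small set meets all zigzags.* This step is an instance of [11, Theorem 4.1]. We include a proof with a weaker constant.

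Form a graph $H$ as follows. Each wire of $W$ that is not a sink contributes its two ends, joined by an edge. These edges form a matching $M$. Each block contributes one vertex, which represents the upper ends of its sinks. Add an edge for each permitted crossing between these vertices, omitting loops.

The $M$-augmenting paths correspond to the zigzags. By Step 2, a maximum matching has at most $|M|+K$ edges. By the Tutte–Berge formula, there is a vertex set $U$ for which this maximum equals $|U|+\sum_J\lfloor|J|/2\rfloor$, where $J$ runs over the components of $H-U$.

Call a vertex of $J$ *loose* if $M$ does not match it inside $J$, and let $b_J$ be the number of loose vertices. Let $u_0$ count the block vertices in $U$, and let $u_1$ count the edges of $M$ inside $U$. Subtracting $|M|$ gives
$$u_0+u_1+\sum_J\lfloor b_J/2\rfloor\le K.$$
Mark these $u_0$ blocks and $u_1$ wires. Also mark the block or wire of each loose vertex in a component with $b_J\ge2$. At most $3K$ objects are marked.

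An augmenting path that avoids all marks starts at the only loose vertex of some component. It cannot end in that component, and it can leave only by a non-matching edge into $U$. Its next edge is a matching edge to the only loose vertex of another component. The same reasoning then repeats forever, which is impossible.

Replace each marked block by its sinks. We obtain a set $Z$ of at most $3K^2$ wires that meets every zigzag. We may assume $h\notin Z$.

*Step 4: removing $Z$.* While $h$ is live and has a descendant in $Z$, choose such a wire $z$ that is last in a topological order. There is no fork below $z$, since a fork would contain a later wire of $Z$.

Cut $z$. Make fair moves along paths from $h$ to the upper copy until no such path remains. These moves leave $S$ unchanged and preserve the means of $h$ and of the upper copy. By Lemma 20, drive the lower copy to the resulting law of the upper copy.

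The first operation concerns only gates above $z$, and the second only gates below $z$. We can therefore couple them so that the copies agree. Rejoin the copies and reduce. Now $z$ is no longer a descendant of $h$.

After at most $3K^2$ rounds, either $h$ is crisp or there is no fork below it. In the second case, Lemma 20 drives it to $\{0,1\}$. In total we have used Lemma 20 at most $3K^2+1$ times, and the triangle inequality gives the constant $D_K$. ∎

### D. Proof of Theorem 6

By reversal we may assume $K\le K'$. Reduce the circuit.

To *round a wire*, cut it and drive both copies to $\{0,1\}$ by Lemma 21. Use $S'$ for the lower copy, and use $S$ in the reversed circuit for the upper copy. The two operations concern disjoint sets of gates, so we can couple them to agree and rejoin the copies. This preserves the means of $S$ and $S'$. It changes them by at most $D_K$ and $D_{K'}$, respectively, in the norm $\|\cdot\|_\psi$.

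*Step 1: the wires $\sigma$ and $\tau$.* If $\sigma$ is live, drive it to $\{0,1\}$ with the statistic $(S',x_\tau)$, which has order $K'+1$. Then, if $\tau$ is live, drive it to $\{0,1\}$ in the reversed circuit with the statistic $S$. Both wires are now frozen and have the required means.

*Step 2: a small separator.* Suppose there are $K+K'+1$ wire-disjoint paths from distinct source blocks to distinct sink blocks. Both statistics are affine in the parameters of these paths. So both are constant along some segment through the current state whose endpoints each make a wire crisp. Make a fair move along it, and repeat while possible.

Menger's theorem now gives at most $K+K'$ wires and blocks that meet every path from a source block to a sink block. Replacing blocks by their live wires gives a separator $Z$ of at most $2K'^2$ wires.

*Step 3: shrinking the separator when $K<K'$.* We skip this step if $K=K'$ or $Z$ is empty. Cut all wires of $Z$. Let $t_z$ and $h_z$ denote the values of the upper and lower copies, and put
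$$\Phi=\sum_{z\in Z}\Bigl(\frac{t_z}{h_z}+\frac{1-t_z}{1-h_z}\Bigr).$$
Initially $\Phi=2|Z|$.

While there are $K+1$ wire-disjoint paths from distinct source blocks to upper copies, move along a segment on which $S$ is constant. Go to an endpoint at which the affine function $\Phi$ has not increased. These moves change neither $S'$ nor the $h_z$. When they stop, Menger's theorem gives a set $Z'$ of at most $K^2$ wires that meets every path from a source block to an upper copy.

Rejoin the wires of $Z$ in reverse topological order, as follows. If $t_z\ne h_z$, take the law with mean $h_z$ supported on $\{0,t_z\}$ when $t_z>h_z$, and on $\{t_z,1\}$ when $t_z<h_z$. Since $\Phi\le2|Z|$, it gives $t_z$ probability at least $1/(2|Z|)$.

Drive the lower copy to this law by Lemma 21. Some outcome has the value $t_z$ and changes $S'$ by at most $D_{K'}\ln(4|Z|)$. Choose that outcome and rejoin the copies. Because of the order of processing, this affects neither $S$ nor any wire that is still cut.

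Every remaining path from a source block to a sink block meets $Z$. Its initial segment up to the first wire of $Z$ meets $Z'$. We can thus replace $Z$ by $Z'$.

*Step 4: completion.* In all cases the separator now has at most $2K^2$ wires. Round those that are live, one after another. No path from a source block to a sink block remains.

Give the wires of each source block independent Bernoulli values with their current means, and recouple the blocks by Lemma 17. By multilinearity this preserves the mean of $S$, and it changes $S$ by at most $K$. Extend the new values over their descendants, which leaves $S'$ unchanged. Reduce, and do the same for the sink blocks in the reversed circuit. Reduce once more, and choose any crisp state of what remains.

By the triangle inequality, the total change of $S$ is bounded in $\|\cdot\|_\psi$ by a function of $K$ alone. Since $K\le K'$, the total change of $S'$ is bounded by a function of $K'$ alone. Taking the larger of the two functions defines the constants $C_K$. When $K=K'$, Step 3 is skipped, and every other step preserves the means of both statistics. ∎
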